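\documentclass[3p, authoryear, 10pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[colorlinks]{hyperref}
\usepackage{cleveref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newproof{proof}{Proof}
\newproof{prooflemma}{Proof of \Cref{lemma:binary}}

\newcommand{\A}{\mathcal A}
\newcommand{\dd}{\mathrm d}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}

\begin{document}

\begin{frontmatter}
    \title{A short proof of uniform confidence bands for monotonic processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

    \begin{abstract}
        We give a short, self-contained proof of the anytime-valid confidence bands that Clerico, Flynn and Rebeschini obtained for the mean of a bounded monotonic process. The original argument combines the regret bound of a mixture forecaster, a PAC-Bayesian inequality, and the monotonicity of implicitly defined inverse functions. We need none of these. For a binary coin, the wealth of the best bet in hindsight, divided by $2\sqrt T$, is already a supermartingale, and randomised rounding reduces bounded observations to binary ones. If the band fails, then a single bet wins on a whole interval, which forces an average of these supermartingales to be large. We recover the same bands, with the same constants, from Ville's inequality and the concavity of the logarithm.
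    \end{abstract}
\end{frontmatter}

\section{Introduction}

We revisit the construction of confidence bands for the mean of a random non-decreasing function, observed through i.i.d.\ copies. The basic example is the step function $y\mapsto\mathbb I\{X\leq y\}$, whose mean is the \emph{cumulative distribution function} (CDF) of $X$. The main result of \citet[Proposition 1]{clerico2025uniform} is a band that is \emph{uniform} over the domain, \emph{anytime-valid}, and \emph{adaptive} to the variance at each point.

Their proof has three stages. At each point of the domain, a gambler follows the Krichevsky--Trofimov (KT) mixture forecaster, whose regret on bounded coins is controlled by results from universal prediction \citep{cover1996universal, cesabianchi2006prediction}. Next, the variational formula of \citet{donsker1976asymptotic} yields an inequality for averages over the domain. Finally, this inequality is specialised to a data-dependent point and transported to the point of interest, by means of three lemmas on the monotonicity of the optimal log-wealth and of its inverses.

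In this note, we prove the same result from two observations. First, no forecaster is needed. For a binary coin, the wealth of the best bet in hindsight grows in conditional mean by a factor of at most $\sqrt{(T+1)/T}$ from round $T$ to round $T+1$, so a deterministic rescaling makes it a supermartingale. Bounded coins are handled by rounding them at random. Second, nothing needs to be inverted or transported. A violation of the band is witnessed by one bet, and this same bet wins at least as much at every point of an interval. Integrating over that interval ends the proof. The only result that we quote is Ville's inequality.

\paragraph{Related work}
Confidence sequences for a single bounded mean were derived by betting in \citet{orabona2023tight} and \citet{waudbysmith2024estimating}. The statistic $\psi_T$ below comes from the former, where it is controlled through regret. \citet{ming2026combining} control it without regret, but at a fixed sample size. We retain two ideas from \citet{clerico2025uniform}: averaging wealth over the domain, where they follow \citet{jang2023tighter}, and reading the sign of a winning bet from the sample mean, as in the proof of their Lemma 2. Other anytime-valid CDF bands rely on discretisation \citep{howard2022sequential, mineiro2023time, hultberg2026anytime}, and use monotonicity to fill the gaps between grid points. These arguments lead to different bands, and we know of no previous proof of \Cref{pro:band} besides the original one.

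Both of our tools have classical roots. The one-step ratio in the proof of \Cref{lemma:binary} is the normalising constant of the \emph{last-step minimax} forecaster \citep{shtarkov1987universal, takimoto2000last}, and a one-step estimate of the same kind underlies the binary KT bound of \citet{willems1995context}. The lemma should be seen as a probabilistic form of these computations. Its consequence for a fixed sample size, $\E[G_T]\leq2\sqrt T$, is an inequality of \citet{maurer2004note}, who also compares bounded variables with Bernoulli ones. Our rounding identity is the probabilistic counterpart of the expansion over binary sequences in \citet{cover1996universal}. Our contribution is the resulting direct route to the uniform band.

\paragraph{Notation}
We write $\mathbb I$ for the indicator of an event, and take logarithms in base $e$. Throughout, $1/0=+\infty$, $\log(+\infty)=+\infty$, and $0^0=1$.

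\section{Setting}

Let $(X_t)_{t\geq1}$ be i.i.d.\ random variables with values in $\X\subset\R^d$, and let $f:\X\times[0,1]\to[0,1]$ be a Borel function that is non-decreasing in its second argument. The mean function and its empirical version are
$$F(y)=\E[f(X_1,y)]\,,\qquad \hat F_T(y)=\frac1T\sum_{t=1}^Tf(X_t,y)\,.$$
Both are non-decreasing. We assume no continuity, and $F$ may take the values $0$ and $1$. For a fixed $\delta\in(0,1]$, we look for intervals, computed from $X_1,\dots,X_T$, that with probability at least $1-\delta$ contain $F(y)$ for every $T\geq 1$ and every $y\in[0,1]$ at once.

\section{Method}

We first recall how the band is defined. We then build one supermartingale, and show that the band holds for as long as this supermartingale does not exceed $1/\delta$.

\paragraph{Coin-betting}
For a candidate mean $\mu\in[0,1]$, the admissible bets form the set $\A_\mu=[-\frac1{1-\mu},\frac1\mu]\cap\R$. These are the real numbers $\alpha$ such that $1+\alpha(z-\mu)\geq0$ for all $z\in[0,1]$. The wealth of a constant bet at the point $y$, and the optimal log-wealth, are\footnote{\citet{clerico2025uniform} also allow an infinite bet when $\mu\in\{0,1\}$, with $0\times\infty=0$. This does not affect $\psi_T$. For such $\mu$, both definitions give $0$ if $f(X_t,y)=\mu$ for all $t\leq T$, and $+\infty$ otherwise.}
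$$W_T(y,\mu,\alpha)=\prod_{t=1}^T\Big(1+\alpha\big(f(X_t,y)-\mu\big)\Big)\,,\qquad \psi_T(y,\mu)=\log\sup_{\alpha\in\A_\mu}W_T(y,\mu,\alpha)\,.$$
The band is expressed through the inverses
$$\psi_{T,-}^{-1}(y,C)=\inf\big\{\mu\in[0,1]:\psi_T(y,\mu)\leq C\big\}\,,\qquad \psi_{T,+}^{-1}(y,C)=\sup\big\{\mu\in[0,1]:\psi_T(y,\mu)\leq C\big\}\,,$$
where $C\in[0,+\infty]$. For $\alpha\in\A_\mu$, the inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:amgm}
    W_T(y,\mu,\alpha)^{1/T}\leq 1+\alpha\big(\hat F_T(y)-\mu\big)\,.
\end{equation}
In particular, $\psi_T(y,\hat F_T(y))=0$, so $\hat F_T(y)$ always lies between the two inverses.

\paragraph{Concentration via rounding}
When the coin is binary, the optimal wealth only needs to be rescaled to become a supermartingale. The short computation behind this is given in \Cref{sec:tech}.

\begin{lemma}\label{lemma:binary}
    Let $(B_t)_{t\geq1}$ be i.i.d.\ Bernoulli variables with mean $\mu\in[0,1]$, and let
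    $$G_T=\sup_{\alpha\in\A_\mu}\prod_{t=1}^T\big(1+\alpha(B_t-\mu)\big)\,.$$
    Then $\E[G_1]\leq2$, and $(G_T/\sqrt T)_{T\geq1}$ is a supermartingale.
\end{lemma}

To make our observations binary, take a sequence $\xi=(\xi_t)_{t\geq1}$ of i.i.d.\ uniform variables on $(0,1)$, independent of the data, and set $B_t(y)=\mathbb I\{\xi_t\leq f(X_t,y)\}$. This randomness is used only in the analysis. For each $y$, the $B_t(y)$ are i.i.d.\ Bernoulli variables with mean $F(y)$, and we call $G_T(y)$ the corresponding quantity in \Cref{lemma:binary}. Let $\E_\xi$ denote the average over $\xi$, with the data held fixed. The $\xi_t$ are independent and $\E_\xi[B_t(y)]=f(X_t,y)$, so for all data, all $y$, and all $\alpha\in\A_{F(y)}$,
\begin{equation}\label{eq:round}
    W_T(y,F(y),\alpha)=\E_\xi\left[\prod_{t=1}^T\Big(1+\alpha\big(B_t(y)-F(y)\big)\Big)\right]\leq\E_\xi[G_T(y)]\,.
\end{equation}

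Now define the following function of $X_1,\dots,X_T$:\footnote{$G_T(y)$ is a Borel function of $(B_1(y),\dots,B_T(y),F(y))$, as it is given by the explicit formula \eqref{eq:explicit} at all but finitely many values of this vector. Hence, it is jointly measurable in $y$, $\xi$, and the data.}
$$M_T=\frac1{2\sqrt T}\int_0^1\E_\xi[G_T(y)]\,\dd y\,.$$
As $B_{T+1}(y)$ is independent of $(X_t,\xi_t)_{t\leq T}$, the supermartingale inequality of \Cref{lemma:binary} also holds conditionally on these variables. Averaging it over $\xi$ and $y$ shows, by Tonelli's theorem, that $(M_T)_{T\geq1}$ is a non-negative supermartingale for the filtration of the data, with $\E[M_1]\leq1$. Ville's inequality \citep{ville1939etude} states that any such process satisfies
\begin{equation}\label{eq:ville}
    \mathbb P\big(\forall T\geq1\,,\;M_T\leq1/\delta\big)\geq1-\delta\,.
\end{equation}

\paragraph{Leveraging monotonicity}
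We can now prove Proposition 1 of \citet{clerico2025uniform}. What remains is deterministic.

\begin{proposition}\label{pro:band}
    There is an event of probability at least $1-\delta$ on which, for all $T\geq1$ and all $y_0\in[0,1]$,
    $$\sup_{y_-\in[0,y_0]}\psi_{T,-}^{-1}\Big(y_-,\log\tfrac{2\sqrt T}{(y_0-y_-)\delta}\Big)\leq F(y_0)\leq\inf_{y_+\in[y_0,1]}\psi_{T,+}^{-1}\Big(y_+,\log\tfrac{2\sqrt T}{(y_+-y_0)\delta}\Big)\,.$$
\end{proposition}
\begin{proof}
    By \eqref{eq:ville}, it is enough to show that a violation of either bound at time $T$ forces $M_T>1/\delta$. The choices $y_-=y_0$ and $y_+=y_0$ give the trivial bounds $0$ and $1$, so we ignore them.

    Suppose that $F(y_0)>\psi_{T,+}^{-1}(y_+,C)$, where $y_+>y_0$ and $C=\log\frac{2\sqrt T}{(y_+-y_0)\delta}$. Then $\psi_T(y_+,F(y_0))>C$, so some bet $\alpha\in\A_{F(y_0)}$ has wealth
    $$w=W_T(y_+,F(y_0),\alpha)>e^C>1\,.$$
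    Since $\hat F_T(y_+)\leq\psi_{T,+}^{-1}(y_+,C)<F(y_0)$, \eqref{eq:amgm} implies that $\alpha<0$. For every $y\in[y_0,y_+]$ and every $t$, monotonicity gives
    $$-\tfrac1{1-F(y)}\leq-\tfrac1{1-F(y_0)}\leq\alpha<0\,,\qquad f(X_t,y)-F(y)\leq f(X_t,y_+)-F(y_0)\,.$$
    Thus $\alpha\in\A_{F(y)}$, and each factor of $W_T(y,F(y),\alpha)$ is at least the corresponding non-negative factor of $w$. By \eqref{eq:round}, $\E_\xi[G_T(y)]\geq w$ on the whole of $[y_0,y_+]$, and so
    $$M_T\geq\frac{(y_+-y_0)\,w}{2\sqrt T}>\frac{(y_+-y_0)\,e^C}{2\sqrt T}=\frac1\delta\,.$$

    The lower bound is symmetric. If it is violated at $y_-<y_0$, then $F(y_0)<\hat F_T(y_-)$, so the winning bet $\alpha$ is positive. For $y\in[y_-,y_0]$ we have $\alpha\leq1/F(y_0)\leq1/F(y)$ and $f(X_t,y)-F(y)\geq f(X_t,y_-)-F(y_0)$. Integrating \eqref{eq:round} over $[y_-,y_0]$ again gives $M_T>1/\delta$.\qed
\end{proof}

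The proof uses no special property of the Lebesgue measure on $[0,1]$. If the domain is any interval of $\R$, one can integrate against a fixed Borel probability measure $\pi$ in the definition of $M_T$. The lengths $y_0-y_-$ and $y_+-y_0$ then become $\pi([y_-,y_0])$ and $\pi([y_0,y_+])$.

\section{Application to CDF estimation}

For data in $[0,1]$ and $f(x,y)=\mathbb I\{x\leq y\}$, the observations are already binary. Hence $B_t(y)=f(X_t,y)$, and the rounding step disappears. Let $\kl(p,q)$ be the relative entropy between Bernoulli laws with means $p$ and $q$. Formula \eqref{eq:explicit} below shows that $\psi_T(y,\mu)=T\,\kl(\hat F_T(y),\mu)$, an identity that is immediate for $\mu\in\{0,1\}$. Our supermartingale therefore takes the explicit form
$$M_T=\frac1{2\sqrt T}\int_0^1\exp\Big(T\,\kl\big(\hat F_T(y),F(y)\big)\Big)\,\dd y\,.$$
The CDF bands in Section 5 of \citet{clerico2025uniform} are this case of \Cref{pro:band}, and they hold whenever the above quantity is at most $1/\delta$.

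\section{Technicalities}\label{sec:tech}

\begin{prooflemma}
    If $\mu\in\{0,1\}$, then $G_T=1$ almost surely and the claim is clear. Otherwise, $p=\mu+\alpha\mu(1-\mu)$ ranges over $[0,1]$ as $\alpha$ ranges over $\A_\mu$. The factor $1+\alpha(B_t-\mu)$ equals $\frac p\mu$ if $B_t=1$, and $\frac{1-p}{1-\mu}$ if $B_t=0$. If there are $k$ ones and $\ell=T-k$ zeros among $B_1,\dots,B_T$, the product is maximised at $p=k/T$, so
    \begin{equation}\label{eq:explicit}
        G_T=\frac{k^k\,\ell^\ell}{T^T\,\mu^k(1-\mu)^\ell}\,.
    \end{equation}
    In particular, $\E[G_1]=\mu\cdot\frac1\mu+(1-\mu)\cdot\frac1{1-\mu}=2$. For an integer $n\geq0$, let
    $$h(n)=\frac{(n+1)^{n+1}}{e\,n^n}=\exp\left(\int_n^{n+1}\log x\,\dd x\right)\,.$$
    On $[n,n+1]$, the logarithm lies below its tangent at the midpoint, so $h(n)\leq n+\frac12$. For $n\geq1$ it also lies above its chord, so $h(n)\geq\sqrt{n(n+1)}$. The next coin increases $k$ by one with probability $\mu$, and otherwise increases $\ell$ by one. Therefore, \eqref{eq:explicit} gives
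    $$\frac{\E[G_{T+1}\mid B_1,\dots,B_T]}{G_T}=\frac{h(k)+h(\ell)}{h(T)}\leq\frac{(k+\frac12)+(\ell+\frac12)}{\sqrt{T(T+1)}}=\sqrt{\frac{T+1}T}\,,$$
    which is the supermartingale inequality for $G_T/\sqrt T$.\qed
\end{prooflemma}

\section{Conclusion}

We derived the bands of \citet{clerico2025uniform} from a single supermartingale, with no forecaster, no prior over bets, and no change of measure. Each factor in the threshold has a direct meaning. The constant $2$ is the mean optimal wealth after one binary coin, $\sqrt T$ accounts for its subsequent growth, and $|y_\pm-y_0|$ is the length of an interval on which one bet keeps winning.

We remark that the rounding cannot simply be dropped, as \Cref{lemma:binary} is false for general bounded coins. For instance, let the observations be uniform on $\{0,\frac12,1\}$. If the first one equals $\frac12$, the optimal wealth is $1$, and its conditional mean after one more round is $\frac53>\sqrt2$.

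Finally, since the band is unchanged, so is the term $\frac12\log T$ in its threshold. The proof of \Cref{pro:band} only uses a family of non-negative supermartingales that dominate the optimal wealth up to a known factor, so any other such family, measurable in $y$, yields a band in the same way.

\end{document}
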